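# A Short Proof of the Regret Bound for Learning from Language Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns from language feedback must maximize a reward it never sees. Xu et al. (2025) bound the regret of their algorithm HELiX by $\widetilde O(T^{3/4}(\log N)^{1/4}\sqrt d)$, where $N$ is a covering number and $d$ is the transfer eluder dimension. We give a short proof for the same algorithm under the same assumptions. The usual construction of disjoint subsequences is replaced by one expectation over a random set of rounds, and the only outside result is the Azuma–Hoeffding inequality. The proof covers every case treated by the original argument. The printed theorem also includes large reward gaps, which that argument does not reach. There we show that the statement is false and prove a corrected one.

## 1 Introduction

A written critique can tell a learner more than a score does. Xu et al. (2025) made this precise in a model of learning from language feedback (LLF). The agent receives text in place of rewards and uses a verifier to test hypotheses against that text. Their main theorem bounds the regret of an optimistic algorithm, HELiX, in terms of the *transfer eluder dimension*.

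Their proof, the only one we know, follows Russo and Van Roy (2013). It passes through three propositions, an intermediate theorem and several lemmas. At its core, it counts the rounds with large uncertainty by bounding, from above and from below, the number of disjoint subsequences on which an action depends. The lower bound requires an inductive construction. This note makes three contributions.

**First, we count these rounds by sampling.** The definition of the dimension immediately gives a weak inequality for every set of rounds. Averaging it over a random subset gives the required count (Lemma 1).

**Second, we derive the regret bound from one concentration event.** That event keeps the true hypothesis in the confidence set and controls every other member of the set. Each round is then charged to a single hypothesis, so exploitation needs no separate analysis. The complete proof is Appendix A.

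**Third, we correct the scale in the statement.** The printed theorem evaluates both complexity measures at $\max\{T^{-2},\gamma\}$, where $\gamma$ is a reward gap. The last step of the original proof takes this scale to be at most $T^{-2}$, so it requires $\gamma\le T^{-2}$. We prove the printed bound for all $\gamma\le T^{-1/2}$. For larger gaps we prove it with two changes of scale, and show that neither change can be omitted.

## 2 Learning from Language Feedback

The model and definitions in Sections 2 and 3 are those of Xu et al. (2025).

### 2.1 Setup

There is a finite action set $\mathcal A$, a countable feedback space $\mathcal O$ and a countable class $\mathcal H$ of text hypotheses. Each $\eta\in\mathcal H$ determines a reward function $r_\eta:\mathcal A\to[0,1]$ and feedback distributions $f_\eta(a)$ on $\mathcal O$. The true hypothesis $\eta^*\in\mathcal H$ is unknown. Write $r^*=r_{\eta^*}$ and $f^*=f_{\eta^*}$.

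In round $t=0,\dots,T-1$, the agent plays $A_t$ and sees only $O_t$, whose law given the past and $A_t$ is $f^*(A_t)$. Its regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=0}^{T-1}\Big(\max_a r^*(a)-r^*(A_t)\Big).$$

**Assumption 1.** The map $\eta\mapsto r_\eta$ is known.

### 2.2 Information in Feedback

**Assumption 2 (Verifier).** The agent can evaluate a loss $\ell:\mathcal A\times\mathcal O\times\mathcal H\to[0,1]$.

**Assumption 3 (Unbiased feedback).** For all $a,\eta,\eta'$, the *excess loss*
$$D(a,\eta\mid\eta')=\mathbb E_{O\sim f_{\eta'}(a)}\big[\ell(a,O,\eta)-\ell(a,O,\eta')\big]$$
is nonnegative.

We abbreviate $D(a,\eta)=D(a,\eta\mid\eta^*)$. Let $N(\alpha)$ be the $\alpha$-covering number of $\mathcal H$ for the distance
$$d_{\mathcal H}(\eta,\eta')=\sup_{a,o}|\ell(a,o,\eta)-\ell(a,o,\eta')|.$$

## 3 Transfer Eluder Dimension

**Definition 1.** A sequence of actions $a_1,\dots,a_n$, possibly with repetitions, is *$u$-independent* if for every $j$ there are $\eta,\eta'\in\mathcal H$ with
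$$\sum_{i<j}D(a_i,\eta\mid\eta')\le u^2\qquad\text{and}\qquad |r_\eta(a_j)-r_{\eta'}(a_j)|>u .$$
The *transfer eluder dimension* $\dim_{TE}(\epsilon)$ is the greatest length of a sequence that is $u$-independent for some $u\ge\epsilon$.

The reward gap and the scale used by Xu et al. are
$$\gamma=\min_a\inf_{\eta\ne\eta^*}|r_\eta(a)-r^*(a)|,\qquad \epsilon_T=\max\{T^{-2},\gamma\}.$$
Note that $\gamma=0$ as soon as one false hypothesis predicts the reward of one action correctly.

## 4 The HELiX Algorithm

Let $L_t(\eta)=\sum_{s<t}\ell(A_s,O_s,\eta)$, and let $r_\eta(\pi)$ be the mean of $r_\eta$ under a distribution $\pi$ on actions. HELiX draws $A_0$ uniformly and sets $\mathcal H_0=\mathcal H$. In each round $t\ge1$ it does the following.

1. **Eliminate.** Set $\mathcal H_t=\{\eta\in\mathcal H_{t-1}:L_t(\eta)\le\inf_{\eta'\in\mathcal H}L_t(\eta')+\beta_t\}$.
2. **Exploit.** If some $\pi$ is optimal under every $\eta\in\mathcal H_t$, that is, if the minimax regret is zero, draw $A_t$ from such a $\pi$.
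3. **Explore.** Otherwise, choose $\pi$ and $\eta\in\mathcal H_t$ jointly to maximize $r_\eta(\pi)$, and draw $A_t$ from $\pi$.

As in the original algorithm, the maximum is taken to be attained. Ties are broken arbitrarily, and any action may be played if $\mathcal H_t$ is empty. We use the thresholds of Xu et al., with covering scale $\alpha$ and failure probability $1/T$:
$$\beta_t=\sqrt{2t\log\big(10N(\alpha)\,t^2T/3\big)}+2\alpha t. \tag{1}$$

### 4.1 Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $T\ge1$ and $\epsilon,\alpha>0$, with $d=\dim_{TE}(\epsilon)$ and $N(\alpha)$ finite. Then HELiX with thresholds (1) satisfies*
$$\mathrm{Regret}(T)\le 2+\epsilon T+4\sqrt{2d\beta_TT}.$$
*If $\epsilon<\gamma$, the term $\epsilon T$ can be omitted.*

The proof is in Appendix A. Below, $\widetilde O$ hides absolute constants and powers of $\log T$, and inside it $\log N$ and $\dim_{TE}$ are read as at least $1$.

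**Corollary 1 (Theorem 1 of Xu et al.).** *If $\gamma\le T^{-1/2}$, then HELiX with $\alpha=\epsilon_T$ satisfies*
$$\mathrm{Regret}(T)=\widetilde O\Big(T^{3/4}\big(\log N(\epsilon_T)\big)^{1/4}\sqrt{\dim_{TE}(\epsilon_T)}\Big). \tag{2}$$
*If $\gamma>T^{-1/2}$, then HELiX with $\alpha=T^{-1/2}$ satisfies (2) with the covering number taken at $T^{-1/2}$ and the dimension taken at any $\epsilon\in(0,\gamma)$.*

Indeed, $\alpha\le T^{-1/2}$ in both cases, so $\beta_T=\widetilde O(\sqrt{T\log N(\alpha)})$. In the first case take $\epsilon=\epsilon_T$, so that $\epsilon T\le\sqrt T$. In the second case the term $\epsilon T$ is absent.

Xu et al. state (2) for every $\gamma$. The next result, proved in Appendix B.1, shows that both changes in the second case are needed.

**Proposition 1.** *For every $T\ge2$ there are two instances satisfying Assumptions 1–3, with $\epsilon_T=\gamma=1/4$, on which HELiX has regret at least $(T-1)/8$ for any nonnegative thresholds.*

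*(a) In the first, which does not depend on $T$, $\dim_{TE}(\epsilon_T)=0$ and the covering number is $1$ at every scale.*

*(b) In the second, $N(\epsilon_T)=1$ and the dimension is at most $1$ at every scale.*

## 5 Related Work

The model, the algorithm, the thresholds and the regret rate are due to Xu et al. (2025). Li et al. (2026) have since studied LLF with a different algorithm, based on falsifying sets of constraints.

The plan of combining confidence sets, optimism and a count of large errors comes from Russo and Van Roy (2013). Their count by disjoint subsequences recurs in Jin et al. (2021, Proposition 43) and Foster and Rakhlin (2023, Lemma 5.1). Pacchiano (2025, Appendix E) builds the independent subsequences more directly. The statement closest to our Lemma 1 is Lemma D.1 of Ben Yahmed et al. (2026), which also measures past and present errors by different functions and is proved by the argument of Russo and Van Roy. All of these proofs construct a family of subsequences, which ours avoids.

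Our other ingredients are standard. Jin et al. already follow one hypothesis per round, Pacchiano sums errors by integrating their counts, and Bakhtiari et al. (2025) analyze optimism through expected excess losses.

Sampling followed by deletion is the classical alteration method (Alon and Spencer, 2016, Chapter 3). We use it as in the Chazelle–Sharir–Welzl proof of the crossing lemma (see Aigner and Ziegler, 2018). In related settings, Brukhim et al. (2023) count bad queries for their dissimilarity dimension using Turán's theorem, and Wang et al. (2020) subsample data inside an algorithm to stabilize its bonuses. We have not seen the eluder count itself proved by sampling.

## 6 Conclusion

The regret bound for HELiX follows from one concentration event, one average over random subsets and one integral. The counting step uses no property of the excess loss except nonnegativity.

**Limitations and Open Questions.** We do not improve the rate. Sampling removes an additive term $\min\{d,T\}$ from the original explicit bound, but raises its leading constant from $2\sqrt3$ to $4\sqrt2$. This does not affect (2), and Appendix B.2 shows how to recover the constant. We have not determined the coarsest covering scale that suffices when the gap is large.

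## Appendix A. Regret Analysis

### A.1 Counting by Sampling

**Lemma 1.** *Let $B\ge1$, $u\ge\epsilon>0$ and $d=\dim_{TE}(\epsilon)$. Let $S$ be a finite set of rounds, each with an action $a_t$ and a hypothesis $\eta_t$ such that*
$$\sum_{s\in S,\ s<t}D(a_s,\eta_t)\le B\qquad\text{and}\qquad|r_{\eta_t}(a_t)-r^*(a_t)|>u .$$
*Then $|S|\le4Bd/u^2$.*

*Proof.* We may assume $u<1$, since otherwise $S$ is empty. Given $R\subseteq S$, simultaneously delete every $t\in R$ with $\sum_{s\in R,\,s<t}D(a_s,\eta_t)>u^2$. Since $D\ge0$, the remaining actions form a $u$-independent sequence, witnessed by the pairs $(\eta_t,\eta^*)$. So at most $d$ rounds remain, and
$$|R|\le d+\frac1{u^2}\sum_{s,t\in R,\ s<t}D(a_s,\eta_t).$$
Now let $R$ contain each round of $S$ independently with probability $p=u^2/(2B)$. Taking expectations gives
$$p|S|\le d+\frac{p^2B|S|}{u^2}=d+\frac{p|S|}{2}.$$
Hence $|S|\le2d/p=4Bd/u^2$. ∎

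### A.2 Proof of Theorem 1

We use the Azuma–Hoeffding inequality in the following form (Cesa-Bianchi and Lugosi, 2006, Lemma A.7). If a martingale starts at $M_0=0$ and each increment lies in a predictable interval of length $2$, then $\mathbb P(|M_t|>x)\le2e^{-x^2/(2t)}$ for all $x>0$.

**Step 1: Concentration.** For each fixed $\eta$,
$$M_t(\eta)=L_t(\eta)-L_t(\eta^*)-\sum_{s<t}D(A_s,\eta)$$
is such a martingale for the filtration $\sigma(A_0,O_0,\dots,O_{t-1},A_t)$. Apply the inequality with $x=\beta_t-2\alpha t$, for every $t\ge1$ and every point of a smallest $\alpha$-cover. The failure probabilities sum to at most $\sum_{t\ge1}3/(5t^2T)<1/T$. Replacing $\eta$ by a nearest cover point changes $M_t(\eta)$ by at most $2\alpha t$. So with probability at least $1-1/T$,
$$|M_t(\eta)|\le\beta_t\qquad\text{for all }t\ge1\text{ and }\eta\in\mathcal H. \tag{3}$$

Fix a trajectory on which (3) holds. Since $D\ge0$, we have $L_t(\eta^*)\le L_t(\eta)+\beta_t$ for all $t$ and $\eta$, so $\eta^*$ is never eliminated. Every $\eta\in\mathcal H_t$ has $L_t(\eta)-L_t(\eta^*)\le\beta_t$, so (3) also gives
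$$\sum_{s<t}D(A_s,\eta)\le2\beta_t\le2\beta_T\qquad\text{for }1\le t<T\text{ and }\eta\in\mathcal H_t. \tag{4}$$

**Step 2: Optimism.** Each round $t\ge1$ has a hypothesis $\eta_t\in\mathcal H_t$ with $r_{\eta_t}(A_t)\ge\max_a r^*(a)$. Indeed, $\eta^*\in\mathcal H_t$, and an optimal policy plays only optimal actions. We can therefore take $\eta^*$ when HELiX exploits, and the maximizing hypothesis when it explores. The regret of round $t$ is then at most
$$w_t=r_{\eta_t}(A_t)-r^*(A_t)\ge0 .$$

**Step 3: Summation.** Let $n(u)$ be the number of rounds $1\le t<T$ with $w_t>u$. By (4) and $D\ge0$, Lemma 1 applies to these rounds with $B=2\beta_T\ge1$. It gives $n(u)\le8d\beta_T/u^2$ for all $u\ge\epsilon$. Therefore
$$\sum_{t=1}^{T-1}w_t=\int_0^\infty n(u)\,du\le\epsilon T+\int_0^\infty\min\Big\{T,\frac{8d\beta_T}{u^2}\Big\}\,du=\epsilon T+4\sqrt{2d\beta_TT}.$$

If $\epsilon<\gamma$, no $w_t$ lies in $(0,\epsilon]$. Then $n(u)=n(\epsilon)\le8d\beta_T/u^2$ for $0<u<\epsilon$ as well, and the term $\epsilon T$ is not needed.

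Finally, round $0$ and the failure of (3) each add at most $1$ to the expected regret. ∎

## Appendix B. Supporting Results

Nothing in this appendix is used to prove Theorem 1 or Corollary 1.

### B.1 Proof of Proposition 1

Let $\mathcal A=\{1,2\}$, $\mathcal O=\{1,\dots,2m\}$ and $\kappa\in[0,1]$. The class consists of $\eta^*$ and one hypothesis $\eta_J$ for each $m$-element set $J\subset\mathcal O$. Feedback and losses do not depend on the action.

| Hypothesis | Rewards of actions 1, 2 | Feedback | Loss on feedback $o$ |
|---|---|---|---|
| $\eta^*$ | $1/4,\ 1/8$ | uniform on $\mathcal O$ | $\kappa/4$ |
| $\eta_J$ | $0,\ 3/8$ | uniform on $J$ | $\kappa\,\mathbf 1\{o\notin J\}$ |

Under $f^*$, the expected losses of $\eta^*$ and $\eta_J$ are $\kappa/4$ and $\kappa/2$. Under $f_{\eta_J}$, the loss of $\eta_J$ is zero. So Assumption 3 holds, and the table gives $\gamma=1/4$. While any $\eta_J$ survives, both branches of HELiX play action 2, at a regret of $1/8$ per round.

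(a) Take $\kappa=0$ and $m=1$. Nothing is eliminated and all distances are zero. At neither action do two hypotheses differ in reward by more than $1/4$, so $\dim_{TE}(1/4)=0$.

(b) Take $\kappa=1/4$ and $m=T$. On every trajectory some $J$ contains all the observed feedback, so $\eta_J$ has zero loss and survives throughout. Every hypothesis is within distance $3/16$ of $\eta^*$, so $N(1/4)=1$.

The only pairs with different rewards are $\{\eta^*,\eta_J\}$. At either action their rewards differ by $1/4$, and their excess loss is $1/16$ in either order. The second term of a $u$-independent sequence would thus require both $u<1/4$ and $u^2\ge1/16$. Hence the dimension is at most $1$ at every scale. ∎

### B.2 Explicit Constants

At $\epsilon=\alpha=T^{-2}$, the appendix of Xu et al. gives the explicit bound
$$1+1/T+\min\{d,T\}+2\sqrt{3d\beta_TT}.$$
To recover this constant, replace the random set in Lemma 1 by a greedy partition, a direct form of the classical argument (compare Pacchiano, 2025).

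Take $k=\lceil B/u^2\rceil$ empty lists. In time order, append each $t\in S$ to a list $R$ minimizing $\sum_{s\in R}D(a_s,\eta_t)$. This minimum is at most $B/k\le u^2$, so every list is $u$-independent and $|S|\le kd\le d+Bd/u^2$. Integrating over $u\in(0,1)$ in Step 3 now gives
$$\mathrm{Regret}(T)\le2+\epsilon T+\min\{d,T\}+2\sqrt{2d\beta_TT}.$$
For $d\ge1$ and $T\ge2$ we have $d\beta_TT>7$, so at $\epsilon=\alpha=T^{-2}$ this is smaller than their bound.
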